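# Survival Impact Index with a Bounded Number of Prescheduled Visits: No Root-n Estimator, but the Complete-data Rate in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Summary

The survival impact index (SII) is a weighted $L_1$ distance between stratified and unstratified survival curves. Under right censoring it can be estimated at the root-$n$ rate. We study how far this extends to interval censoring when the investigator may choose the visit schedule in advance. The weight is bounded above and below, and stratum probabilities are bounded below.

With at most $k$ visits per subject on average, every estimator has worst-case error at least of order $\{\log\log n/(kn)\}^{1/2}$, whatever the schedule. For bounded $k$, every estimator fails to be root-$n$ consistent at some fixed distribution.

Conversely, for $k\ge2$ and $\log(2p)\le n/\log^2n$, we construct a schedule and an estimator whose largest error over $p$ markers is at most of order $[\{\log(2p)+k^{-1}\log n\}/n]^{1/2}$. No smoothness is assumed. This rate is minimax optimal, and equals the rate for uncensored data, whenever $k\log(2p)\ge\log n$. In particular, two visits suffice when $p\ge n$. For smaller $k\log(2p)$, a gap between $\log\log n$ and $\log n$ remains.

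**Keywords:** Interval censoring; Minimax lower bound; Model-free screening; Nonsmooth functional; Visit schedule

## 1. Introduction

Marginal screening orders many markers by their association with an outcome. For right-censored outcomes, Li et al. (2016) proposed the SII for this purpose and obtained root-$n$ limit laws and an exponential error bound. Their index differs from the statistics of Peng and Fine (2008) by an absolute value, which prevents crossing effects from cancelling. They suggested handling other censoring patterns by substituting a suitable curve estimator, such as that of Turnbull (1976). We ask what accuracy is possible, by any method, when failure status is recorded only at a few visits.

Screening methods for interval-censored outcomes have since been developed. The closest is that of Zhong et al. (2023), who estimated an absolute difference of distribution functions by nonparametric maximum likelihood. Zhang et al. (2023) used distance correlation. Minimax theory under interval censoring has mainly concerned smooth or linear functionals under a given visit process (Geskus and Groeneboom, 1999; Polyanskiy and Wu, 2019). Lau and Scarlett (2026) studied the best nonadaptive interval queries for estimating a mean. To our knowledge, this literature contains neither a lower bound for an $L_1$ index that holds over all schedules, nor an estimator of such an index with the error bound given here.

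We prove two results. First, the absolute value has a cost that no schedule with boundedly many visits can remove: root-$n$ estimation is impossible. Second, this cost disappears in high dimensions. With two suitably placed visits, $p\ge n$ indices can be estimated simultaneously at the rate available from exact failure times.

Both proofs build on ideas developed for independent Gaussian noise. Moment-matching priors and unbiased estimation of an approximation to $|y|$ go back to Lepski et al. (1999), and were sharpened by Cai and Low (2011) and Han et al. (2020). Our setting needs two further steps.

- For the lower bound, a censoring interval links two distant parts of the curve. We break this link at the cost of a constant factor in information.
- For the upper bound, errors accumulate over about $\log n$ time scales and are strongly correlated. We show that the index can be estimated with the error of a single scale. The second-moment calculation is the one familiar from imaginary multiplicative chaos (Junnila et al., 2020).

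Sampling one dyadic level per subject is borrowed from work on range queries (Cormode et al., 2019).

Section 2 gives the lower bound. Section 3 gives the schedule, the estimator and the minimax rate. Section 4 shows by an example that our bias correction is needed. Proofs are in the Appendix.

## 2. Survival impact index under interval censoring

Let $T>0$ be a failure time with survival function $S$, and let $\mathbf X=(X_1,\dots,X_p)$ be the markers. After rescaling the ranges of interest to $[0,1]$, the SII of $X_j$ is

$$\xi_j=\int_0^1\!\!\int_0^1W(t,x)\,|S(t\mid X_j>x)-S(t)|\,dx\,dt. \tag{1}$$

We assume throughout:

- **(C1)** The known weight $W$ integrates to one, and $0<w_0\le W\le w_1$.
- **(C2)** $\Pr(X_j>1)\ge\tau$ for all $j$, where $\tau\in(0,1/2]$ is known.

Unless stated otherwise, the positive constants $c$, $C$ and $n_0$ depend only on $w_0,w_1,\tau$, and $n\ge n_0$.

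A *schedule* is a known conditional law, given $\mathbf X$, of a finite set $V$ of visit times. It may depend on $n$. The set $V$ is independent of $T$ given $\mathbf X$, so visits cannot react to the subject's status. The schedule has *budget* $k\ge1$ if $E(|V|\mid\mathbf X)\le k$. We observe $n$ independent copies of

$$\big(\mathbf X,\;V,\;(1\{T\le t\})_{t\in V}\big).$$

The lower bound needs only one binary marker. Let $\mathcal G$ be the set of measurable functions $g$ on $[0,1]$ with $|g|\le1/2$ and $\int g=0$. Under $P_g$, the marker $X$ is uniform on $\{0,2\}$, and $T$ has conditional density $1+(X-1)g(t)$ on $(0,1]$. Then (1) becomes

$$\xi(g)=\int_0^1\bar w(t)|G(t)|\,dt,\qquad G(t)=\int_0^tg,\qquad \bar w(t)=\int_0^1W(t,x)\,dx. \tag{2}$$

This is half the weighted area between the survival curves of the two groups.

**Theorem 1.** *Assume (C1).*

*(a) For every schedule with budget $k$ and every estimator $\tilde\xi$,*

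$$\sup_{g\in\mathcal G}P_g\left\{|\tilde\xi-\xi(g)|\ge c\sqrt{\frac{\log\log n}{kn}}\right\}\ge\frac14 .$$

*(b) Take any sequence of schedules with budgets $k_n=o(\log\log n)$ and any sequence of estimators $\tilde\xi_n$. There is a fixed $g\in\mathcal G$ for which $\sqrt n\{\tilde\xi_n-\xi(g)\}$ is not bounded in $P_g$-probability.*

*(c) If no subject has more than one visit, (a) holds with the larger threshold $c\,n^{-1/3}(\log n)^{-2/3}$.*

The absolute value is responsible for this result. Without it, one visit at a uniform time $U$ gives a root-$n$ estimator, because $\int W(t,x)S(t)\,dt=E[W(U,x)1\{T>U\}]$, and likewise within each stratum.

The iterated logarithm arises as follows. A gap between visits is informative mainly about oscillations of its own length. Root-$n$ estimation requires an expected number of gaps of order $1/r$ at lengths near $2^{-r}$, for every large $r$ up to a multiple of $\log n$. These requirements sum to order $\log\log n$.

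## 3. Simultaneous estimation and ranking

### 3.1 The schedule

For $k\ge2$, put

$$\kappa=\min(\lfloor k/2\rfloor,\lfloor\log n\rfloor),\quad L=\left\lceil\tfrac12\log_2\frac{\kappa n}{\log n}\right\rceil,\quad l_0=\lceil3\log_2L\rceil,\quad v=\frac{24L}{\kappa n}.$$

Then $L\asymp\log n$ and $4^{-L}\asymp v\asymp(1+k^{-1}\log n)/n$.

The intervals of *level* $l$ are $((r-1)2^{-l},r2^{-l}]$, $1\le r\le2^l$. Those with odd $r$ are *left intervals*, and $I^+$ denotes the right neighbour of a left interval $I$.

For each subject, independently of $(T,\mathbf X)$, proceed as follows.

1. Draw a level $l\in\{1,\dots,L\}$ with probability $\alpha_l\propto l^{-2}+L^{-1}$.
2. Choose $\kappa_l=\min(\kappa,2^{l-1})$ distinct left intervals of that level at random.
3. Visit the subject at their endpoints.

This uses at most $k$ visits. A given left interval of level $l$ is chosen with probability $\rho_l=\alpha_l\kappa_l2^{1-l}$.

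A subject is a *hit* on $I$ if $I$ was chosen and $T\in I$. Hits are observable, and each subject gives at most one. A hit is *coarse* if its level is at most $l_0$, and *fine* otherwise.

### 3.2 The estimator

Use the first $\lceil n/2\rceil$ subjects to estimate $q_j(x)=\Pr(X_j>x)$. Let $\hat q_j(x)$ be the larger of $\tau$ and the empirical proportion.

From the remaining subjects, take a *pilot group* and a *main group* whose sizes are independent Poisson variables with mean $N=n/8$. If there are too few subjects, set all estimates to zero.

Fix $j$ and $x$, and write

$$A=\tau\left\{\frac{1\{X_j>x\}}{\hat q_j(x)}-1\right\}\in[-1,1],\qquad w(t)=\frac{W(t,x)}{w_1}.$$

Given $\hat q_j$, our target is $\theta=\int_0^1w|h|$, where $h(t)=E[A1\{T\le t\}]$.

For a main-group hit $s$ on an interval $I_s$ of level $l_s$, set

$$Z_s(t)=\frac{A_s1\{t\in I_s^+\}}{N\rho_{l_s}},\qquad \hat h=\sum_sZ_s,\qquad \hat h_0=\sum_{s\text{ coarse}}Z_s.$$

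The plug-in estimator of $\theta$ is $\int w|\hat h|$. We now correct its bias.

The pilot group measures the local noise level. If $t\in I^+$ for a left interval $I$ of level $l$, let $\hat f_l(t)$ be $2^{l-1}/(N\rho_l)$ times the number of pilot hits on $I$. Otherwise let $\hat f_l(t)=0$. Define

$$M(t)=1\vee\max_{1\le d\le L-l_0}\frac1d\sum_{l=l_0+1}^{l_0+d}\{2\hat f_l(t)+4^{l+1}v\log n\},\qquad \lambda(t)=\{2vM(t)\}^{-1/2}.$$

The correction is based on the identity $|y|=(2/\pi)\int_0^\infty(1-\cos\omega y)\,\omega^{-2}d\omega$. With $i=\sqrt{-1}$, put

$$U_\omega(t)=e^{i\omega\hat h_0(t)}\prod_{s\text{ fine}}\{1+i\omega Z_s(t)\},\qquad \hat\Phi(t)=\frac2\pi\int_0^{\lambda(t)}\frac{1-\operatorname{Re}U_\omega(t)}{\omega^2}\,d\omega .$$

For each interval $B$ of level $l_0$, let $R_B=|B|^{-1}\int_Bw(\hat\Phi-|\hat h|)$. Let $[R_B]$ be $R_B$ truncated to $[-L\sqrt v,L\sqrt v]$. Set

$$\tilde\theta_{j,x}=\int_0^1w|\hat h|+\sum_B|B|\,[R_B]. \tag{3}$$

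Finally, let $\tilde\xi_j$ be $(w_1/\tau)\int_0^1\tilde\theta_{j,x}\,dx$ truncated to $[0,1]$. Neither the schedule nor the estimator depends on $p$.

### 3.3 Error bounds

**Theorem 2.** *Assume (C1) and (C2), and use the schedule of Section 3.1 with $k\ge2$. For every $u\ge1$,*

$$\Pr\left\{\max_{j\le p}|\tilde\xi_j-\xi_j|>C\left(\sqrt{\frac{\log n}{kn}}+\sqrt{\frac un}+\frac{u\log n}{n}\right)\right\}\le2pe^{-u}.$$

This is an interval-censored counterpart of Theorem 2 of Li et al. (2016). The failure time may have atoms or a singular distribution, the curves may cross arbitrarily often, and the markers may be dependent.

Let $\mathcal R(n,p,k)$ be the infimum of $\sup E\max_j|\tilde\xi_j-\xi_j|$ over all estimators and all schedules with budget $k$. The supremum is over all laws satisfying (C2).

**Corollary 1** (Minimax rate). *Assume (C1), $k\ge2$ and $\log(2p)\le n/\log^2n$. Then*

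$$c\sqrt{\frac{\log(2p)+k^{-1}\log\log n}{n}}\le\mathcal R(n,p,k)\le C\sqrt{\frac{\log(2p)+k^{-1}\log n}{n}}.$$

*The lower bound $c\{\log(2p)/n\}^{1/2}$ holds even when $T$ is observed exactly. Thus the complete-data rate is attained whenever $k\log(2p)\ge\log n$.*

For a single marker, order $\log n$ visits therefore suffice for root-$n$ estimation. For $p\ge n$, two visits give the optimal rate. By Theorem 1(c), one visit does not when $\log p=o(n^{1/3}/\log^{4/3}n)$.

**Corollary 2** (Ranking). *Under the conditions of Theorem 2, let $p\ge n$ and $\log(2p)\le n/\log^2n$. With probability at least $1-2/p$, we have $\tilde\xi_j>\tilde\xi_{j'}$ for every pair with $\xi_j-\xi_{j'}>C(\log p/n)^{1/2}$.*

Neither index in Corollary 2 needs to be zero. This matters for correlated markers, where unimportant ones usually have positive indices.

## 4. Example: an irrelevant marker

Take $k=2$ and the law $P_g$ with $g=0$, so that $\xi=0$. We show that the plug-in term of (3) alone misses the rate of Theorem 2. Treat the main group as an exact Poisson sample and condition on $\hat q$.

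Here $EA^2\ge\tau^2/2$. Each level $l$ at which $t$ lies in some $I^+$ contributes $EA^2/(2N\alpha_l)$ to the variance $\sigma^2(t)$ of $\hat h(t)$. Since $\alpha_l\le2/L$ for $l\ge L/2$, we have $\sigma^2(t)\ge cL^2/n$ on a set of measure at least $1/2$.

Every $|Z_s|$ is at most $2^Lv\le C\sqrt v$. On that set, the fourth central moment of $\hat h(t)$ is therefore at most $3\sigma^4+Cv\sigma^2\le C\sigma^4$. Hölder's inequality gives

$$E|\hat h(t)|\ge\tfrac12E|\hat h(t)-E\hat h(t)|\ge c\,\sigma(t).$$

The uncorrected estimator thus has bias at least $c\log n/\sqrt n$. The corrected estimator has error at most of order $(\log n/n)^{1/2}$. When $p\ge n$ is polynomial in $n$, the correction is what makes the rate optimal.

## 5. Discussion

The two kinds of guarantee known for right censoring behave differently under prescheduled visits. Root-$n$ consistency for a single index is lost for every bounded budget. The simultaneous error rate needed for ranking many markers is recovered with two visits.

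We have not determined the exact risk when $k\log(2p)=o(\log n)$. In particular, the budget needed for root-$n$ estimation of one index lies between order $\log\log n$ and order $\log n$, and we do not know where.

The upper bound requires control of the schedule, including some very short gaps. It is a statement about rates, and we have not studied finite-sample performance. The lower bound does not cover visits that react to earlier findings.

## Appendix

Write $\|Y\|_u=(E|Y|^u)^{1/u}$. We use three known facts.

**Fact 1** (Cai and Low, 2011, Lemma 1, with Bernstein's theorem on approximating $|y|$). There is an absolute constant $c_*>0$ with the following property. For every even $D\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $D$ and $\int|y|\,d(\nu_1-\nu_0)\ge c_*/D$.

**Fact 2.** For a Poisson process with finite intensity $\Lambda$ and a bounded complex function $\phi$, we have $E\prod_s\{1+\phi(s)\}=\exp\int\phi\,d\Lambda$.

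**Fact 3** (Wu, 2000, Proposition 3.1). Let $F$ be a functional of such a process, and let $D_sF$ be its change when a point $s$ is added. If $|D_sF|\le\beta$ and $\int(D_sF)^2d\Lambda\le\gamma^2$, then

$$\Pr(|F-EF|>r)\le2\exp\left\{-\frac r{2\beta}\log\left(1+\frac{\beta r}{\gamma^2}\right)\right\}.$$

Consequently $\|F-EF\|_u\le C(\gamma\sqrt u+\beta u)$ for $u\ge1$.

### Proof of Theorem 1

The visits cut $(0,1]$ into at most $|V|+1$ *cells*. Under $P_g$, an observation is equivalent to $(X,V,\Gamma)$, where $\Gamma$ is the cell containing $T$. Fix a dyadic interval $H\subset(0,1]$ and define

$$Q(m)=E\sum_\Gamma\min\{m|\Gamma|,\,(m|\Gamma|)^{-1}\}.$$

The sum is over all cells with an endpoint in the interior of $H$. This quantity does not depend on $g$.

**Lemma 1.** *Let $g_0\in\mathcal G$ have primitive $G_0=0$ on $H$. There are $c_H>0$ and $m_H$, depending only on $|H|,w_0,w_1$, such that the following holds. Let $m\ge m_H$ be a power of two, let $0<a\le1/4$, and suppose*

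$$nQ(m)a^2\le m^2\log m. \tag{4}$$

*Then for every estimator there is $g\in\mathcal G$ with $\|g-g_0\|_\infty\le a$ and*

$$P_g\{|\tilde\xi-\xi(g)|\ge c_Ha/(m\log m)\}\ge1/4.$$

*Proof.* Split $H$ into $m|H|\ge2$ bins $b$ of length $1/m$. Let $\psi_b(t)$ be the distance from $t$ to $\mathbb R\setminus b$. For $|\eta_b|\le a$, put $G_\eta=G_0+\sum_b\eta_b\psi_b$. Its derivative $g_\eta$ lies in $\mathcal G$ and is within $a$ of $g_0$.

*Separating the endpoints.* For a cell $\Gamma=(t,t']$, write

$$q_\Gamma=P_{g_0}(T\in\Gamma\mid X)\ge|\Gamma|/2,\qquad \Delta_b=\psi_b(t')-\psi_b(t).$$

Under $g_\eta$ the cell has conditional probability $q_\Gamma+(X-1)\sum_b\eta_b\Delta_b$. At most two of the $\Delta_b$ are nonzero, and $|\Delta_b|\le\min(|\Gamma|,1/m)$. By a fixed rule, choose distinct bins $b_1,b_2$ that include all bins with $\Delta_b\ne0$.

Enlarge the observation by a label $z\in\{1,2\}$, with

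$$\Pr(\Gamma,z\mid X,V)=q_\Gamma/2+(X-1)\eta_{b_z}\Delta_{b_z}.$$

These numbers are nonnegative because $a\le1/4$. Summing over $z$ recovers the original law, so it suffices to treat the enlarged experiment.

Relative to $\eta=0$, one observation has likelihood ratio $1+\eta_{b_z}\zeta$, where $\zeta=2(X-1)\Delta_{b_z}/q_\Gamma$. With expectations taken at $\eta=0$,

$$E\zeta^2=E\sum_\Gamma\sum_{z=1}^2\frac{2\Delta_{b_z}^2}{q_\Gamma}\le\frac{8Q(m)}m .$$

*Factorization.* Take a Poisson number of observations with mean $2n$. Grouped by the value of $b_z$, they form independent Poisson processes. The law of process $b$ depends only on $\eta_b$. By Fact 2, its likelihood ratio $\mathcal L_b$ satisfies

$$E\,\mathcal L_b(y)\mathcal L_b(y')=e^{yy'\iota_b},\qquad \iota_b=2nE[\zeta^21\{b_z=b\}].$$

We have $\sum_b\iota_b\le16nQ(m)/m$. By (4), at least half of the bins satisfy $a^2\iota_b\le A_H\log m$, where $A_H=32/|H|$. Call these bins good.

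*Two priors.* Let $D$ be the least even integer with $D\ge e^2A_H\log m$. Under prior 0 or prior 1, draw $\eta_b/a$ independently on good bins from $\nu_0$ or $\nu_1$, respectively. Set $\eta_b=0$ elsewhere.

Expand $e^{yy'\iota_b}$ in powers and use the equal moments. On a good bin, the squared $L_2$ distance between the two mixed likelihood ratios is at most

$$4\sum_{r>D}\frac{(A_H\log m)^r}{r!}\le4\sum_{r>D}e^{-r}\le4m^{-4}.$$

Summing over bins, the two mixtures are within $1/m$ in total variation. The Poisson sample has fewer than $n$ observations with probability at most $2/n$. For samples of size $n$, the distance is therefore at most $1/m+4/n$.

By (2),

$$\xi(g_\eta)=\xi(g_0)+\sum_b|\eta_b|\int\bar w\psi_b,\qquad \frac{w_0}{4m^2}\le\int\bar w\psi_b\le\frac{w_1}{4m^2}.$$

The two prior means of $\xi$ differ by at least $|H|w_0c_*a/(8mD)$. This is at least $4\delta$, where $\delta=c_Ha/(m\log m)$ and $c_H$ is small enough. Each prior variance is at most $w_1^2a^2/m^3$. Hence $\xi$ is within $\delta$ of its prior mean except with probability $O(\log^2m/m)$.

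Suppose an estimator had error below $\delta$ with probability above $3/4$ for every $\eta$. Comparing it with the midpoint of the prior means would give a test whose error probabilities sum to at most $1/2+O(\log^2m/m)$. That sum must be at least $1-1/m-4/n$, a contradiction for large $m$ and $n$. ∎

**Part (a).** Each cell satisfies $\sum_{r\ge0}\min\{2^r|\Gamma|,(2^r|\Gamma|)^{-1}\}\le4$. Therefore

$$\sum_{r\ge0}Q(2^r)\le4(k+1)\le8k.$$

Let $R=\lfloor\frac14\log_2n\rfloor$. For large $n$, $\sum_{\sqrt R\le r\le R}1/r\ge\frac13\log R$. Some $r$ in this range thus has $Q(2^r)\le24k/(r\log R)$. Take

$$m=2^r,\qquad a=m\log m\,\sqrt{\frac{\log R}{24kn}}.$$

Then (4) holds because $\log m\le r$. Also $m\to\infty$ and $a\to0$, uniformly over schedules and budgets. Lemma 1 gives the threshold $c_H\{\log R/(24kn)\}^{1/2}$. Choosing $H=(0,1]$ and $g_0=0$ proves (a).

**Part (b).** Suppose the sequence is bounded in probability for every $g$. Then $\mathcal G$ is the union, over integers $K$, of the sets

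$$\mathcal G_K=\{g:\ P_g(\sqrt n\,|\tilde\xi_n-\xi(g)|>K)\le1/5\text{ for all }n\}.$$

The set $\mathcal G$ is complete in the $L_1$ metric. For each $n$, the index is continuous in $g$, and so is the data law in total variation. Hence each $\mathcal G_K$ is closed. By Baire's theorem, some $\mathcal G_K$ has nonempty interior in $\mathcal G$.

Functions whose primitive vanishes on some $(0,2^{-r}]$ are dense in $\mathcal G$. To see this, compress $g$ affinely onto $[2^{-r},1]$, extend it by zero, and let $r\to\infty$. Choose such a function $g_0$ in the interior of $\mathcal G_K$, with corresponding interval $H$.

Apply the argument of (a) to this $g_0$ and $H$. Since $a\to0$, the resulting $g$ belongs to $\mathcal G_K$ for large $n$. Yet with probability at least $1/4$,

$$\sqrt n\,|\tilde\xi_n-\xi(g)|\ge c_H\{\log R/(24k_n)\}^{1/2},$$

and the right side tends to infinity. This is a contradiction.

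**Part (c).** Take $H=(1/4,1/2]$ and $g_0=0$. A single visit in $H$ creates two cells of length at least $1/4$, so $Q(m)\le8/m$. Apply Lemma 1 with $a=1/4$ and the least power of two satisfying $m^3\log m\ge n$. Then $m\log m\asymp n^{1/3}(\log n)^{2/3}$. ∎

### Proof of Theorem 2

The two groups exceed the available subjects with probability at most $e^{-cn}$. The theorem is trivial for $u>cn$. It therefore suffices to assume an unlimited supply of subjects and prove a tail bound $e^{-u}$ for each $j$.

Fix $j$ and $x$, and condition on $\hat q_j$. We will show that

$$\|\tilde\theta_{j,x}-\theta\|_u\le C\big(\sqrt v+\sqrt{u/n}+uL/n\big). \tag{5}$$

This implies the theorem. Indeed, $h(t)/\tau$ differs from $S(t)-S(t\mid X_j>x)$ by at most $|\hat q_j(x)-q_j(x)|/\tau$. By Hoeffding's inequality, this difference has $u$-norm at most $C\sqrt{u/n}$. Minkowski's inequality in $x$ then bounds $\|\tilde\xi_j-\xi_j\|_u$ by a multiple of the right side of (5). Markov's inequality gives the tail bound.

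**Notation.** Write $\tilde\theta=\tilde\theta_{j,x}$, and let $\mu$ be the law of $T$. In each group, hits on distinct left intervals form independent Poisson processes. An interval $I$ of level $l$ receives $N\rho_l\mu(I)$ hits on average. Since $\alpha_l\ge(l^{-2}+L^{-1})/3$,

$$N\rho_l\ge2^{1-l}/v\qquad(l>l_0). \tag{6}$$

The left intervals $I$ of level at most $L$ with $t\in I^+$ partition $(0,t_L]$. Here $t_L$ is the left endpoint of the level-$L$ interval containing $t$. Hence

$$E\hat h(t)=h(t_L),\qquad \int_0^1|h(t)-h(t_L)|\,dt\le2^{-L}\le C\sqrt v. \tag{7}$$

**Step 1: the pilot group.** For $l>l_0$, let $f_l=E\hat f_l$. It equals $2^{l-1}\mu(I)$ on $I^+$, so $\int_Bf_l\le\mu(B)$ for each interval $B$ of level $l_0$.

A Poisson variable with mean above $16\log n$ falls below half its mean with probability at most $n^{-2}$. There are at most $n$ left intervals. By (6), there is thus a pilot event $\mathcal E$ of probability at least $1-1/n$ on which $f_l\le2\hat f_l+4^{l+1}v\log n$ for all $l>l_0$. On $\mathcal E$,

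$$\sum_{l=l_0+1}^{l_0+d}f_l(t)\le d\,M(t)\qquad\text{for all }t\text{ and }d. \tag{8}$$

We next bound $M$ from above. The deterministic part of the average defining $M$ is at most $C4^{l_0+d-L}(\log n)/d$. This is bounded, as one sees by treating $d\le L/2$ and $d>L/2$ separately. Therefore

$$M\le C+2\max_{l>l_0}\hat f_l\le C+2\max_{l>l_0}f_l+2\sum_{l>l_0}|\hat f_l-f_l|.$$

The set $\{\max_lf_l>y\}$ is covered by disjoint dyadic intervals $J$ with $\mu(J)>y|J|$. Its measure is at most $1/y$, so $\int(\max_lf_l)^{1/2}\le2$.

By (6), $\operatorname{var}\hat f_l\le4^{l-1}vf_l$. Thus $\sum_lE\int|\hat f_l-f_l|\le2^L\sqrt v\le C$. Together with $E\int\hat f_l\le1$, these bounds give

$$E\int_0^1\sqrt M\le C,\qquad E\int_0^1M\le CL. \tag{9}$$

**Step 2: mean and covariance of $\hat\Phi$.** Let $E_0$ denote expectation given the coarse main-group hits. Let $E_1$ condition also on the pilot group. Put

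$$y(t)=E_0\hat h(t),\qquad \theta^\circ=\int_0^1w|y|.$$

Let $K(t,t')$ be the conditional covariance of $\hat h(t)$ and $\hat h(t')$. Let $d=d(t,t')$ be the number of levels in $(l_0,L]$ at which $t$ and $t'$ share an interval. By (6),

$$0\le K(t,t')=\sum_{l>l_0}\ \sum_{\substack{I\text{ of level }l\\ t,t'\in I^+}}\frac{E[A^21\{T\in I\}]}{N\rho_l}\le v\sum_{l=l_0+1}^{l_0+d}f_l(t). \tag{10}$$

On $\mathcal E$, applying (8) at both $t$ and $t'$ gives

$$\lambda(t)\lambda(t')K(t,t')\le d/2. \tag{11}$$

Abbreviate $y=y(t)$ and $y'=y(t')$, and similarly $\lambda,\lambda',K$. For real $\omega,\omega'$, Fact 2 gives

$$E_1U_\omega(t)=e^{i\omega y},\qquad E_1\{U_\omega(t)U_{\omega'}(t')\}=e^{i\omega y+i\omega'y'-\omega\omega'K}. \tag{12}$$

Let $\Phi_\lambda(y)=(2/\pi)\int_0^\lambda(1-\cos\omega y)\,\omega^{-2}d\omega$. The first identity in (12) yields $E_1\hat\Phi(t)=\Phi_\lambda(y)$, and hence

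$$0\le|y|-E_1\hat\Phi(t)\le\frac4{\pi\lambda}\le2\sqrt{vM(t)}. \tag{13}$$

Use the second identity with $\pm\omega,\pm\omega'$ and expand in powers of $K$. This gives

$$\operatorname{cov}_1\{\operatorname{Re}U_\omega(t),\operatorname{Re}U_{\omega'}(t')\}=\sum_{r\ge1}\frac{K^r}{r!}\,\partial_y^r\cos(\omega y)\,\partial_{y'}^r\cos(\omega'y').$$

Integrating over the frequencies,

$$\operatorname{cov}_1\{\hat\Phi(t),\hat\Phi(t')\}=\sum_{r\ge1}\frac{K^r}{r!}\,\Phi^{(r)}_\lambda(y)\,\Phi^{(r)}_{\lambda'}(y').$$

Expectation and integration may be interchanged because $|1-\operatorname{Re}U_\omega|\le\omega^2Y^2e^{\lambda Y}$ for $0\le\omega\le\lambda$. Here $Y=|\hat h_0|+\sum_{s\text{ fine}}|Z_s|$ has all exponential moments.

We have $|\Phi_\lambda^{(r)}|\le2\lambda^{r-1}$. For $r=1$ this is the bound on the sine integral, and for $r\ge2$ it is immediate. With (11), it follows that on $\mathcal E$,

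$$|\operatorname{cov}_1\{\hat\Phi(t),\hat\Phi(t')\}|\le4Ke^{\lambda\lambda'K}\le4Ke^{d/2}.$$

For fixed $t\in B$, the points $t'\in B$ with $d(t,t')=d$ have measure at most $2^{-d}|B|$. Since $e^{1/2}<2$, (10) gives, on $\mathcal E$,

$$\operatorname{var}_1\left(\frac1{|B|}\int_Bw\hat\Phi\right)\le\frac{4v\mu(B)}{|B|}\sum_{d\ge1}d\left(\frac{e^{1/2}}2\right)^d\le\frac{Cv\mu(B)}{|B|}. \tag{14}$$

The series is bounded independently of $L$. This is why only the error of a single scale remains.

**Step 3: conditional bias.** Decompose

$$\hat\Phi-|\hat h|=(\hat\Phi-E_1\hat\Phi)+(E_1\hat\Phi-|y|)+(|y|-|\hat h|).$$

Apply (14), (13) and $\int K(t,t)\,dt\le Lv$ to the three terms. On $\mathcal E$,

$$\sum_B|B|\,E_1R_B^2\le Cv\left(L+\int M\right).$$

Now $\tilde\theta=\int w\hat\Phi+\sum_B|B|([R_B]-R_B)$, and $|[R_B]-R_B|\le R_B^2/(L\sqrt v)$. On $\mathcal E$, therefore,

$$|E_1\tilde\theta-\theta^\circ|\le2\sqrt v\int\sqrt M+C\sqrt v\left(1+\frac1L\int M\right).$$

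Off $\mathcal E$, (3) directly bounds the same quantity by $\sqrt{Lv}+L\sqrt v$. Average over the pilot group, using (9) and $\Pr(\mathcal E^c)\le1/n$. We obtain

$$|E_0\tilde\theta-\theta^\circ|\le C\sqrt v. \tag{15}$$

**Step 4: fluctuations.** Adding a hit of level $l$ changes $\hat h$ in $L_1$ norm by at most $\beta_l=(2N\alpha_l\kappa_l)^{-1}\le CL/n$. Hits of that level have total intensity at most $N\rho_l$, and

$$\sum_lN\rho_l\beta_l^2\le\frac Cn\sum_ll^22^{-l}\le\frac Cn.$$

Fact 3 therefore applies with $\gamma\sqrt u+\beta u\le Cr_u$, where $r_u=\sqrt{u/n}+uL/n$.

First apply it, given the coarse hits, to $\int w|\hat h|$. Given the coarse hits, the variables $[R_B]$ are independent, because each uses only the fine hits of both groups inside $B$. By Hoeffding's inequality, their centred average has $u$-norm at most $CL\sqrt v\,(u2^{-l_0})^{1/2}\le C\sqrt{u/n}$. Hence

$$\|\tilde\theta-E_0\tilde\theta\|_u\le Cr_u. \tag{16}$$

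Next apply Fact 3 to $F=\int|\hat h_0-E\hat h_0|$. By the Cauchy–Schwarz inequality,

$$EF\le\sum_{l\le l_0}2^{-l}\sum_{I}\sqrt{\frac{\mu(I)}{N\rho_l}}\le\sum_{l\le l_0}(N\alpha_l\kappa_l)^{-1/2}\le\frac{C(1+l_0^2/\sqrt\kappa)}{\sqrt n}\le C\sqrt v,$$

where $I$ runs over the left intervals of level $l$. By (7), $|\theta^\circ-\theta|\le F+2^{-L}$. Thus

$$\|\theta^\circ-\theta\|_u\le C(\sqrt v+r_u). \tag{17}$$

Adding (15), (16) and (17) proves (5). ∎

### Proofs of Corollaries 1 and 2

The upper bound in Corollary 1 follows by integrating the tail bound of Theorem 2. The assumption on $p$ ensures that $\log(2p)\log n/n\le\{\log(2p)/n\}^{1/2}$. Corollary 2 follows by taking $u=2\log p$.

For the lower bound, Theorem 1(a) with $X_1=\dots=X_p$ gives the term involving $\log\log n$. The other term follows from a standard mixture argument with $T$ observed exactly.

Let the markers be independent and uniform on $\{0,2\}$. Under $P^{(0)}$, let $T$ be uniform on $(0,1]$ and independent of them. Under $P^{(j)}$, let $T$ have conditional density

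$$1+\epsilon(X_j-1)\operatorname{sgn}(1/2-t),\qquad \epsilon^2=n^{-1}\log(1+p/4).$$

For samples of size $n$, the $\chi^2$ divergence of the uniform mixture over $j\ge1$ from $P^{(0)}$ equals $\{(1+\epsilon^2)^n-1\}/p\le1/4$. Their total variation distance is thus at most $1/4$.

The quantity $\max_j\xi_j$ is zero under $P^{(0)}$ and at least $w_0\epsilon/4$ under each $P^{(j)}$. The risk is therefore at least a constant multiple of $\epsilon\asymp\{\log(2p)/n\}^{1/2}$. Data from any schedule can be simulated from complete data, so the bound holds for every schedule. ∎
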